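# Warm Restarts for Sign Gradient Descent-based Neurons: Optimal Latency of ANN-to-SNN Conversion with a Shared Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign gradient descent (signGD)-based neuron of Oh & Lee (2024) turns inference into many scalar optimizations that run at once under one learning rate schedule. That schedule has been chosen by experiment among decaying sequences. We ask which schedule is best for a deep network, and find that it does not decay. For depth $L$, layer gain $K\ge6$ and worst-case error $\varepsilon$, we prove that (i) the optimal latency is $\Theta(L\log(K^L/\varepsilon))$, (ii) every non-increasing schedule needs $\Omega(K^{L-2}\log(1/\varepsilon))$ steps, even on a chain of ReLUs, and (iii) with $m$ decaying runs, the optimal latency is $K^{L/m}$ up to factors polynomial in $K$, $L$ and $\log(1/\varepsilon)$. The optimal order is attained by a periodic schedule under which the spiking network computes the activation-quantized network exactly, for arbitrary bounded nonlinearities. The subgradient-based neuron admits no such acceleration: its best schedule needs $(3/8+o(1))/\varepsilon$ steps.

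## 1. Introduction

ANN-to-SNN conversion replaces each nonlinearity of an artificial neural network (ANN) with a spiking neuron. Oh & Lee (2024) describe the resulting spiking neural network (SNN) in the language of optimization. Integrate-and-fire neurons run a subgradient method, and their signGD-based neuron moves up or down by $\eta(t)$ according to a single comparison. Every layer is active at every step, and all neurons use the same schedule $\eta$.

Sharing the schedule creates a conflict, which Oh & Lee point out. Early layers become accurate only when the steps are small, and by then the later layers can no longer move far. They address it by tuning inverse and exponential decays. To our knowledge, neither the best shared schedule nor its latency has been studied.

We determine this latency up to an absolute constant. Within decaying schedules, the conflict costs time exponential in the depth. Raising the learning rate again looks harmful, because a signGD-based neuron cannot stand still, so a large step displaces every layer that has already converged. We show that large steps can be grouped so that converged neurons return exactly to their values, while the next layer makes progress.

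Our results are four-fold (Table 1). First, we find the asymptotically optimal schedule of the subgradient-based neuron. Second, we give a periodic schedule that completes one layer of a signGD network per period. Third, we prove a matching lower bound for all shared schedules. Finally, we determine how latency depends on the number of restarts.

**Table 1.** Time steps needed for worst-case error $\varepsilon\le1/4$, where $L\ge4$, $K\ge6$, $1\le m\le L$ and $N=\ln(K^L/\varepsilon)$.

| Neuron | Schedule | Lower bound | Upper bound |
|---|---|---|---|
| Subgradient (one neuron) | any | $(3/8-o(1))/\varepsilon$ | $3/(8\varepsilon)+3$ |
| signGD | non-increasing | $\frac12K^{L-2}\ln\frac1{2\varepsilon}$ | $O(K^LN)$ |
| signGD | $m$ runs | $\frac m{12}K^{L/m-3}\log_K\frac1{2\varepsilon}$ | $O(mK^{\lceil L/m\rceil}N)$ |
| signGD | any | $LN/192$ | $6L\lceil N/\ln3\rceil$ |

## 2. Related Works

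**ANN-to-SNN conversion.** The closest work is Oh & Lee (2024), which proves that the neuron is equivalent to signGD but gives no rate for a converted network. Its sequel studies how leaky integrate-and-fire networks track firing-rate networks (Oh & Lee, 2026). Phase coding (Kim et al., 2018) introduced globally periodic spike weights. Few-spike coding (Stöckl & Maass, 2021) computes $b$-bit ReLU activations in $O(Lb)$ steps by keeping each layer inactive while it collects its input. Ternary spikes give exact equivalence with quantized networks through unary counts (You et al., 2024). Differential and predictive coding reduce latency with multi-threshold spikes (Huang et al., 2025; Liu et al., 2026). Unlike these works, we obtain exact $O(Lb)$-step conversion for arbitrary bounded nonlinearities with binary spikes and no inactive phases, and prove that this order is optimal in the model.

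**Step size schedules.** Geometric decay is classical for subgradient methods (Goffin, 1977). Warm restarts are common in training (Loshchilov & Hutter, 2017), and non-monotone steps provably accelerate gradient descent (Altschuler & Parrilo, 2025; Grimmer et al., 2024). The subgradient-based neuron is the open-loop Frank–Wolfe method on a segment. Wirth et al. (2023) and Harks (2026) bound the rates of that method, and the latter notes the order $1/T$ for harmonic steps on a segment. A single signGD-based neuron is a delta modulator, whose idle oscillation under equal steps is well known (Jayant & Noll, 1984) and is used in one of our constructions. With harmonic steps it computes the greedy signed sums of Bettin et al. (2020). These works treat one optimizer, whereas we treat a cascade of optimizers tied to one schedule.

## 3. Preliminaries

**Networks.** A network has layers $1,\dots,L$. Neuron $i$ has a function $F_i$ of the outputs of earlier layers, namely its nonlinearity composed with its affine connections. The ANN activations are $a_i=F_i(a)$. We absorb the network input into the functions, so that $F_i$ is constant in layer 1.

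The network has *gain* $K$ if $|F_i(y)-F_i(y')|\le K\|y-y'\|_\infty$ for all $i,y,y'$. For $\mathrm{ReLU}(w\cdot y+b)$, this holds when $\|w\|_1\le K$. Let $\mathcal N(L,K)$ be the class of networks of depth $L$ and gain $K$ whose functions take values in $[-1,1]$. We write $\mathrm{clip}$ for the projection onto $[-1,1]$ and $\mathrm{ReLU1}$ for the projection onto $[0,1]$.

**Neuronal dynamics.** We work with the optimizer forms of Oh & Lee (2024, Theorem 5.3 and Appendix I), with the Heaviside convention $\mathbb H(0)=1$. For the squared objective, the decoded output of a signGD-based neuron starts at $y_i(0)=0$ and follows

$$
y_i(t)=y_i(t-1)+\begin{cases}+\eta(t)&\text{if }F_i(y(t))>y_i(t-1),\\-\eta(t)&\text{otherwise.}\end{cases}\tag{1}
$$

Layers are updated in order within a step. We call $F_i(y(t))$ the *target* of neuron $i$.

The subgradient-based neuron with constant input $x$ and $\eta(t)\in(0,1)$ starts at $f(0)=0$ and follows

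$$
f(t)=(1-\eta(t))f(t-1)+\eta(t)s(t),\qquad s(t)=\mathbb H(x-f(t-1)).\tag{2}
$$

**Definition 3.1 (Latency).** A schedule $\eta(1),\dots,\eta(T)>0$ is *$\varepsilon$-accurate* on a network if (1) gives $|y_i(T)-a_i|\le\varepsilon$ throughout the last layer. Let $T^*(L,K,\varepsilon)$ be the least length of a schedule that is $\varepsilon$-accurate on all of $\mathcal N(L,K)$. A *run* is a non-increasing sequence of steps. Let $T^*_m(L,K,\varepsilon)$ be the same minimum over concatenations of at most $m$ runs.

## 4. Schedules for Subgradient-based Neuronal Dynamics

The ablations of Oh & Lee favor the signGD-based neuron for two families of schedules. We first show that no other schedule can make the subgradient-based neuron fast.

**Theorem 4.1.** *As $\varepsilon\to0$, the least length of a schedule for which (2) satisfies $|f(T)-\mathrm{ReLU1}(x)|\le\varepsilon$ for all $x\in\mathbb R$ is $(3/8+o(1))/\varepsilon$.* (Proof at B.1)

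The integrate-and-fire schedule $\eta(t)=1/(t+1)$ takes about $1/\varepsilon$ steps. Scheduling can thus gain only a factor $8/3$ asymptotically.

## 5. Schedules for SignGD-based Neuronal Dynamics

### 5.1. Exact Conversion with a Periodic Schedule

**Definition 5.1 (Probe schedule).** For $0<\rho<R$ and $\omega\in\{+1,-1\}$, a *probe* is the three-step sequence

$$P_\omega(\rho)=(R,\ R-\omega\rho,\ \rho).$$

A *digit* $D(\rho)$ is $P_{+1}(\rho)$ followed by $P_{-1}(\rho)$. The *probe schedule of precision $n$* takes $R=4$ and repeats the cycle $D(1),D(3^{-1}),\dots,D(3^{-n})$. Its period is $6(n+1)$.

Put $\delta=3^{-n}$. Let $Q(u)$ be the point of $2\delta\mathbb Z$ with $u-Q(u)\in(-\delta,\delta]$. The *quantized ANN* has activations $q_i=Q(F_i(q))$.

**Theorem 5.2.** *Let the $F_i$ be arbitrary functions with values in $[-1,1]$. After $\ell$ cycles of the probe schedule, and at the end of every later probe, $y_i=q_i$ for all neurons in layers $1,\dots,\ell$. In particular, $y(6L(n+1))=q$.* (Proof at B.2)

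The schedule does not depend on the depth, width, weights or nonlinearities, and continuity is not required.

For example, Oh & Lee leave fast layer normalization open. Take a centered input in $[-1,1]^k$ with variance at least $\nu$. Use their square neurons, followed by neurons for $x_j/(\sum_r x_r^2)^{1/2}$, clipped and set to zero when the sum is not positive. For $\delta\le\nu/2$, quantization changes the sum by a relative amount at most $\delta/\nu$, and the output by at most $2\delta/\nu$. Hence $O(\log\frac1{\nu\varepsilon})$ steps suffice.

For Lipschitz nonlinearities such as ReLU, GELU and max pooling, clipping is unnecessary.

**Corollary 5.3.** *Let the network have gain $K\ge2$ and activations $a_i\in[-1,1]$, with $F_i$ possibly unbounded, and let $2K^{L-1}\delta\le1$. Take $R=3^{L+3}K$, and let cycle $j$ be $D(3^j),D(3^{j-1}),\dots,D(3^{-n})$. Then $y=q$ after $L$ cycles, which take $6L(n+1)+3L(L+1)$ steps.* (Proof at B.2)

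### 5.2. Optimal Latency

The probe schedule finishes one layer before it is guaranteed to help the next. One might hope to overlap the layers and reach a latency additive in depth and precision. No shared schedule can do so.

**Theorem 5.4.** *For $L\ge4$, $K\ge6$ and $0<\varepsilon\le1/4$,*

$$
\frac{L-2}{6}\Big(\ln\frac1{2\varepsilon}+\frac{L-3}{2}\ln\frac K2\Big)\ \le\ T^*(L,K,\varepsilon)\ \le\ 6L\Big\lceil\log_3\frac{K^L}{\varepsilon}\Big\rceil .
$$

*Hence $T^*=\Theta(L\log(K^L/\varepsilon))$ with absolute constants. The lower bound already holds for piecewise linear networks of width two.* (Proof at B.3)

By Corollary 5.3, the order is the same if we bound only the activations instead of the functions.

### 5.3. Number of Restarts

**Theorem 5.5.** *Under the assumptions of Theorem 5.4, there is an absolute constant $C$ such that, for $1\le m\le L$,*

$$
\frac m{12}\,K^{L/m-3}\log_K\frac1{2\varepsilon}\ \le\ T_m^*(L,K,\varepsilon)\ \le\ C\,m\,K^{\lceil L/m\rceil}\ln\frac{K^L}{\varepsilon}.
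$$

*The upper bound uses no step larger than $1$.* (Proof at B.4)

For fixed $K$ and $\varepsilon\le K^{-L}$, this gives $T_m^*=\Theta(mK^{L/m}\log(1/\varepsilon))$. For fixed $K$ and $\varepsilon$, latency polynomial in $L$ is possible if and only if $m=\Omega(L/\log L)$.

Restarts are needed even for the most common nonlinearity. A *plain $\phi$-network* has $F_i(y)=\phi(w_i\cdot y+b_i)$.

**Theorem 5.6.** *Let $L\ge2$ and $0<\varepsilon<1/2$.* (Proof at B.5)

- **(Decaying schedules)** *Let $\phi$ be ReLU or ReLU1, and $K\ge1$. Suppose a non-increasing schedule is $\varepsilon$-accurate on all plain $\phi$-networks of width one, depth $L$, gain $K$ and activations in $[0,1]$. Then $T\ge\frac12K^{L-2}\ln\frac1{2\varepsilon}$. If $\eta(t)=\eta_0\gamma^t$ with $0<\gamma<1$, then, whatever $\eta_0$ and $T$ are,*
$$\varepsilon\ge\frac12-\frac1{(1-\gamma)K^{L-2}}.$$
- **(Few restarts)** *Let $K\ge4$. If a schedule with $m$ runs is $\varepsilon$-accurate on all plain ReLU1-networks of width at most three, depth $L$ and gain $K$, then $T\ge\frac14K^{(L/m-3)/2}$.*

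For instance, the decay factor $\gamma=0.965$ used by Oh & Lee leaves a worst-case error above $0.49$ at $K=2$ and $L=16$, however long the SNN runs.

### 5.4. Interpretation

The first step of a probe throws every neuron out of range, in a direction set by a badly perturbed input. The second step is then forced, and places the neuron at distance $\rho$ from its old value. In the third step the converged layers are back in place, so the next layer makes one comparison with its correct target. We cannot control on which side that comparison happens. However, if nothing has moved, the second probe reproduces the same perturbation, and its overshoot selects the other side. This is why the cost of a digit does not depend on $K$.

The lower bounds use the opposite effect. A neuron whose target oscillates with the schedule copies that oscillation, and responds to a signal of size $\lambda$ only at steps of size $O(\lambda)$. A chain of such neurons forces the schedule to pay for each scale once per layer.

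## 6. Conclusion

We determined the worst-case latency of signGD-based conversion under a shared learning rate schedule. It is (i) exponential in depth for decaying schedules, (ii) governed by $K^{L/m}$ for $m$ runs, and (iii) of order $L\log(K^L/\varepsilon)$ at best. The optimal order needs no change to the neuron. Appendix A lists limitations and open questions.

## A. Discussions & Future Works

**Worst case and practice.** We ran no experiments. The trained networks of Oh & Lee behave far better than our hard instances, and we do not claim that probes improve their accuracy at $T\le256$.

**Rescaling.** The lower bounds concern the network as it is handed to the converter. They survive normalization by layer-wise maximum activations, since we can add a neuron of activation $1$ to each layer. Scaling each layer by a freely chosen factor amounts to giving it its own learning rate. Such schemes lie outside our lower bounds and can be faster. In on-line arithmetic, for example, depth and precision contribute additively to the delay (Trivedi & Ercegovac, 1977).

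**Noise and delay.** Theorem 5.2 relies on deterministic comparisons, on the update order in (1), and on reading the output at the end of a probe. All steps are integer multiples of $\delta$, so the decoded values can be stored exactly. Noisy comparators and synaptic delays need a separate analysis.

**Plain ReLU networks.** The hard instances of Theorem 5.4 use two-operand nonlinearities. Whether that lower bound holds for plain ReLU networks remains open, as does its sharp constant.

## B. Mathematical Proofs

### B.1. Proof of Theorem 4.1

Put $W_t=\prod_{\tau=t+1}^T(1-\eta(\tau))$, $w_0=W_0$ and $w_t=W_t-W_{t-1}$. The weights $w_0,\dots,w_T$ are positive and sum to $1$. Conversely, any such weights arise from $\eta(t)=w_t/W_t$. By (2),

$$H_t:=W_tf(t)=\sum_{\tau=1}^tw_\tau s(\tau),$$

and the neuron spikes at time $t$ exactly when $H_{t-1}\le xW_{t-1}$. Assume $\varepsilon\le1/4$.

**(Upper bound)** Take $w_0=w_1=\varepsilon$, and $w_t=\varepsilon/W_{t-1}$ for $t\ge2$ until the total reaches $1$, truncating the last weight. Then $W_2\ge1/2$, and $W_t^2\ge W_{t-1}^2+2\varepsilon$ before truncation. So $T\le3+3/(8\varepsilon)$.

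For $x<0$ the error is $0$, and for $x>1$ it is $w_0$. Let $x\in[0,1]$, so that $s(1)=1$, and let $t$ be the last spike time. If $t=1$, then $H_T=\varepsilon\le x+\varepsilon$. Otherwise $\varepsilon\le H_{t-1}\le xW_{t-1}$, and

$$H_T-x\le\frac{\varepsilon}{W_{t-1}}-H_{t-1}\Big(\frac1{W_{t-1}}-1\Big)\le\varepsilon .$$

Apply the same computation to $W_t-H_t\ge\varepsilon$ and $1-x$ at the last silent step. It gives $x-H_T\le\varepsilon$. This also holds if no step is silent, since then $H_T=1-\varepsilon$.

**(Lower bound)** The inputs $x=1$ and $x=0$ give $w_0,w_1\le\varepsilon$. Let $t\ge2$. The input $x=w_1/W_{t-1}$ spikes at times $1$ and $t$ and not in between. Hence

$$w_t\le\varepsilon+w_1\Big(\frac1{W_{t-1}}-1\Big)\le\frac\varepsilon{W_{t-1}}.\tag{3}$$

An input just below $1-w_0/W_{t-1}$ is first silent at time $t$, so $w_t\le\varepsilon+w_0/W_{t-1}$. Since $w_0+w_1\le W_{t-1}$, this and (3) give $w_t\le\frac12+\varepsilon$.

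Let $t_0$ be the first time with $W_{t_0}\ge2\sqrt\varepsilon$. Then $t_0\ge1$ and $W_{t_0}\le\frac12+3\sqrt\varepsilon$. For $t>t_0$, (3) gives $W_t^2-W_{t-1}^2\le2\varepsilon+\sqrt\varepsilon\,w_t$. Summing,

$$1-\big(\tfrac12+3\sqrt\varepsilon\big)^2\le2\varepsilon T+\sqrt\varepsilon .$$

Therefore $\varepsilon T\ge3/8-O(\sqrt\varepsilon)$. ∎

### B.2. Proofs of Theorem 5.2 and Corollary 5.3

Call a probe *regular* if every neuron reverses direction in its second step.

**Lemma B.1.** *Let a regular probe $P_\omega(\rho)$ take the state $c$ to $c'$. Let $\sigma_i\in\{\pm1\}$ be the direction of the first step of neuron $i$, and put $e_i=F_i(c')-c_i$. Then*

$$
c_i'=\begin{cases}c_i+2\rho&\text{if }\omega\sigma_i=+1\text{ and }e_i>\rho,\\ c_i-2\rho&\text{if }\omega\sigma_i=-1\text{ and }e_i\le-\rho,\\ c_i&\text{otherwise.}\end{cases}
$$

*Moreover, $\sigma_i$ is determined by $R$, by $c_i$, and by the entries of $c$ in earlier layers.*

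*Proof.* After two steps the neuron is at $c_i+\omega\sigma_i\rho$. Its target in the third step is $F_i(c')$, so (1) gives the formula. The last claim follows from (1) by induction over layers. ∎

*Proof of Theorem 5.2.* We first show that all probes are regular and end with all values in $[-2,2)$. Suppose $c_i\in[-2,2)$. The first step leads to $c_i+4>1$ or to $c_i-4<-1$. Targets lie in $[-1,1]$, so the second step reverses. By Lemma B.1, an upward move ends below $F_i(c')+\rho\le2$, and a downward move ends at or above $F_i(c')-\rho\ge-2$. This proves the claim by induction. The lemma also shows that every probe ends with all values in $2\delta\mathbb Z$.

Suppose some initial layers agree with $q$ at the start of a probe. Since $F_i(q)-q_i\in(-\delta,\delta]\subseteq(-\rho,\rho]$, Lemma B.1 shows, layer by layer, that they agree with $q$ at its end.

Now assume that layers $1,\dots,\ell-1$ agree with $q$ when cycle $\ell$ starts, and let $i$ be in layer $\ell$. The target of $i$ in the third step of every probe of this cycle is $u=F_i(q)$. At the start of the cycle, $u-c_i\in(-3,3]$. We claim that the digit $D(\rho)$ takes $u-c_i$ from $(-3\rho,3\rho]$ into $(-\rho,\rho]$.

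If $u-c_i\in(-\rho,\rho]$, neither probe changes $c_i$. Otherwise, exactly one value of $\omega\sigma_i$ moves the neuron, and that move brings $u-c_i$ into $(-\rho,\rho]$. If the first probe makes the move, the second changes nothing. If it does not, then neuron $i$ and all earlier layers start the second probe in the same state as the first. So $\sigma_i$ is the same while $\omega$ is reversed, and the second probe makes the move.

After the cycle, $u-c_i\in(-\delta,\delta]$ and $c_i\in2\delta\mathbb Z$. Thus $c_i=Q(u)=q_i$. ∎

For gain $K\ge2$, induction over layers shows that each neuron in layer $\ell$ satisfies

$$|q_i-a_i|\le\delta(1+K+\dots+K^{\ell-1})\le2K^{\ell-1}\delta.\tag{4}$$

*Proof of Corollary 5.3.* Boundedness was used above only to obtain regularity and the initial range of $u-c_i$. While probes are regular, cycle $j$ moves a neuron by at most $4\sum\rho<6\cdot3^j$, measured at probe ends. So $|c_i|\le9(3^j-1)$ through cycle $j$.

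Consider the next probe, and suppose the layers before neuron $i$ reverse in its second step. They are then within $10\cdot3^L-8$ of their activations, so the target of $i$ has magnitude at most $10K3^L$. After the first step, neuron $i$ has sign $\sigma_i$ and magnitude at least $R-9\cdot3^L>10K3^L$. Hence it reverses too, and all probes are regular.

Finally, (4) gives $|F_i(q)|\le2$. So when cycle $j$ starts, $|F_i(q)-c_i|\le9(3^{j-1}-1)+2<3\cdot3^j$, as its first digit requires. ∎

### B.3. Proof of Theorem 5.4

For the upper bound, take $n+1=\lceil\log_3(K^L/\varepsilon)\rceil$ in Theorem 5.2. By (4), the error is at most $6\varepsilon/K\le\varepsilon$.

For the lower bound, place in each layer a *reference* neuron with $F\equiv0$. All references have the same trajectory $z(t)$. Let $\zeta(t)\in\{\pm1\}$ be its direction at time $t$. A *follower* with *drive* $v$ is a neuron with $F=\mathrm{clip}(z+v)$, where $z$ is the reference of the previous layer and $v$ is a function of that layer. The *offset* of a follower $y$ is $\Delta=y-z$.

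**Lemma B.2.** *If $|\Delta(t-1)|<1$, then either $\Delta(t)=\Delta(t-1)$, or*

$$\Delta(t)=\Delta(t-1)-2\zeta(t)\eta(t)\quad\text{and}\quad\eta(t)\le-\zeta(t)\big(v(t)-\Delta(t-1)\big).$$

*In particular, a zero offset stays zero while the drive is zero.*

*Proof.* The offset changes only if the follower moves against the reference, and then it changes by $-2\zeta(t)\eta(t)$.

If $\zeta(t)=-1$, then $z(t-1)\ge0$ and $y(t-1)>-1$. An upward move therefore requires $z(t)+v(t)>y(t-1)$, that is, $v(t)-\Delta(t-1)>\eta(t)$.

If $\zeta(t)=+1$, then $z(t-1)<0$ and $y(t-1)<1$. A downward move requires $z(t)+v(t)\le y(t-1)$, that is, $\Delta(t-1)-v(t)\ge\eta(t)$. ∎

Write $\kappa=K/2$, and define

$$M(b)=\sum_{t:\ \eta(t)\le b}\eta(t),\qquad g_\lambda(r)=\min\{\lambda,\max\{0,2r-\lambda\}\}.$$

The function $g_\lambda$ vanishes for $r\le\lambda/2$, and $g_\lambda(\lambda)=\lambda$.

**Lemma B.3.** *Let the schedule be $\varepsilon$-accurate on $\mathcal N(L,K)$. If $1\le h\le L-2$ and $2\varepsilon\kappa^{-(L-2-h)}<\lambda\le1$, then $M(3\lambda/2)\ge h\lambda/4$.*

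*Proof.* For $1\le k\le L-1$, put follower $k$ in layer $k+1$. With $\theta_k=(-1)^k$, its drive is

$$
v_k=\begin{cases}\theta_1\lambda&k=1,\\ \theta_k\,g_\lambda(\theta_{k-1}\Delta_{k-1})&2\le k\le h+1,\\ \kappa\Delta_{k-1}&k>h+1.\end{cases}
$$

The gain is at most $\max\{5,2\kappa-1\}\le K$. Follower $k\le h+1$ has ANN activation $\theta_k\lambda$. The last follower has an activation of magnitude $\min\{1,\lambda\kappa^{L-2-h}\}>2\varepsilon$, while the last reference has activation $0$. Accuracy therefore requires $\Delta_{L-1}(T)\ne0$.

For $k\le h$, let $t_k$ be the first time with $|\Delta_k|>\lambda/2$, and set $t_0=0$. We have $t_k\le T$. Otherwise $v_{k+1}$ would vanish throughout, and by Lemma B.2 so would all later offsets.

We claim that $\Delta_k(t)=0$ for $t\le t_{k-1}$. This is clear for $k=1$. For $k\ge2$, the drive $v_k$ vanishes before $t_{k-1}$. Suppose it is nonzero at $t=t_{k-1}$. Then $\theta_{k-1}\Delta_{k-1}$ has just increased past $\lambda/2$, so $-\zeta(t)=\theta_{k-1}$. But $v_k(t)$ has sign $\theta_k=-\theta_{k-1}$. Thus $-\zeta(t)v_k(t)<0$, and Lemma B.2 forbids a change of $\Delta_k$.

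Hence $t_0<t_1<\dots<t_h$. For $t\in(t_{k-1},t_k]$ we have $|v_k(t)-\Delta_k(t-1)|\le3\lambda/2$. So in this interval $\Delta_k$ changes only at steps with $\eta(t)\le3\lambda/2$, each time by $2\eta(t)$. Since it travels more than $\lambda/2$, these steps sum to more than $\lambda/4$. Add over the $h$ disjoint intervals. ∎

For a given $\lambda\le1$, the admissible values of $h$ form an initial segment of $\{1,\dots,L-2\}$. So $M(3\lambda/2)$ is at least $\lambda/4$ times their number. Integrating over scales,

$$
\frac32T=\sum_{t=1}^T\eta(t)\int_{2\eta(t)/3}^\infty\frac{d\lambda}{\lambda^2}
=\int_0^\infty M(3\lambda/2)\frac{d\lambda}{\lambda^2}
\ge\frac14\sum_{h=1}^{L-2}\ln\frac{\kappa^{L-2-h}}{2\varepsilon}.
$$

This is the stated bound. It is at least $\frac L{192}\ln(K^L/\varepsilon)$, because $L-2\ge L/2$, $L-3\ge L/4$, $\kappa\ge\sqrt K$ and $1/(2\varepsilon)\ge\varepsilon^{-1/2}$. ∎

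### B.4. Proof of Theorem 5.5

**(Upper bound)** Put $d=\lceil L/m\rceil$, $G=3K^d$, $\gamma=G/(G+1)$, and

$$A=\lceil(G+1)\ln(2KG)\rceil,\qquad B=\lceil(G+1)\ln(1/\varepsilon)\rceil,\qquad\rho_j=\gamma^{B+(m-j+1)A}.$$

Then $\gamma^A\le1/(2KG)$ and $\gamma^B\le\varepsilon$. Run $j$ uses each step twice:

$$1,\ 1,\ \gamma,\ \gamma,\ \gamma^2,\ \gamma^2,\ \dots,\ \rho_j,\ \rho_j .$$

Since $md\le2L$, the total length is at most $2m(B+mA+1)=O(mK^d\ln(K^L/\varepsilon))$. All steps are at most $1$, so (1) keeps $|y_i|\le2$.

We show by induction that after run $j$, all errors in layers up to $jd$ are at most $G\rho_j$. This suffices, as $G\rho_m\le\varepsilon$.

Let $c$ be the state when run $j$ starts. A neuron in a layer up to $(j-1)d$ has error at most $G\rho_{j-1}\le\rho_j/(2K)$. Hence $|F_i(c)-c_i|<\rho_j$. The first step of a pair $(\rho,\rho)$ takes it to $c_i\pm\rho$. If the earlier layers return to $c$ in the second step, its target is $F_i(c)\in(c_i-\rho,c_i+\rho)$, so it returns too. Thus these layers return to $c$ after every pair, and their errors are at most $2\eta(t)$ throughout the run.

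Set $G_0=2$ and $G_p=KG_{p-1}+1$, so that $G_p\le3K^p-1\le G$ for $p\le d$. We claim that the error $e(t)=y_i(t)-a_i$ in layer $(j-1)d+p$ satisfies $|e(t)|\le G_p\eta(t)$ during the run.

By induction on $p$, the target is within $KG_{p-1}\eta(t)$ of $a_i$. If $|e(t-1)|$ exceeds this amount, the neuron steps toward $a_i$. In either case,

$$|e(t)|\le\max\{|e(t-1)|-\eta(t),\ G_p\eta(t)\}.$$

At the first step of the run, $\eta(t)=1$ and $|e(t)|\le3\le G_p$. At later steps,

$$G_p\eta(t-1)-\eta(t)\le(G_p/\gamma-1)\eta(t)\le G_p\eta(t).$$

This proves the claim and completes the induction.

**(Lower bound)** Let $I_1,\dots,I_m$ be the time intervals of the runs, some possibly empty. Let $M_j(b)$ be the sum of the steps in $I_j$ of size at most $b$. For $\lambda\in(2\varepsilon,1]$, let $d_j=d_j(\lambda)$ be the least integer $d\ge0$ with $M_j(\lambda K^{-d})\le\lambda/4$. We first prove

$$\sum_{j=1}^md_j(\lambda)\ge L-m-1.\tag{5}$$

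Build a network with a reference in every layer and $m$ consecutive stages after layer 1. Stage $j$ consists of two parallel chains of $d_j+1$ neurons. One chain begins with a follower of drive $K^{-d_j}r_{j-1}$, and the other with a reference. Every further neuron of either chain computes $\mathrm{clip}(K\cdot\text{predecessor})$. Here $r_0=\lambda$ and $r_j=g_\lambda(y_j-y_j')$, where $y_j$ and $y_j'$ are the respective ends of the two chains.

After stage $m$, add a follower of drive $r_m$. If (5) fails, the depth is at most $L$. Pad it to $L$ with followers driven by the preceding offset. The gain is at most $K$. In the ANN every $r_j$ equals $\lambda$, and so does the last follower.

We claim that in the SNN, $r_j=0$ until the end of run $j$. By induction, the drive of stage $j$ vanishes before run $j$. It never exceeds $\lambda K^{-d_j}$. By Lemma B.2, the two chains therefore coincide before the first step of $I_j$ with size at most $\lambda K^{-d_j}$, and through all of $I_j$ if there is no such step. Since the run is non-increasing, that step and the remaining ones sum to at most $\lambda/4$. So $|y_j-y_j'|\le\lambda/2$, which proves the claim.

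The last follower thus equals the last reference at time $T$, although their activations differ by $\lambda>2\varepsilon$. This contradiction proves (5).

Now let $\lambda$ range over $1,K^{-1},\dots,K^{-(n-1)}$, where $n=\lceil\log_K\frac1{2\varepsilon}\rceil$, and fix $j$. When $d_j(\lambda)\ge1$, put $b(\lambda)=\lambda K^{1-d_j(\lambda)}$. Minimality of $d_j$ gives $\lambda<4M_j(b(\lambda))$. Since $K\ge6$, the scales $\lambda$ sharing a value $b$ sum to at most $\frac65\cdot4M_j(b)$. Also $\sum_{b\in K^{\mathbb Z}}M_j(b)/b\le\frac65|I_j|$, because each step contributes a geometric series. Therefore

$$\sum_\lambda\big(K^{d_j(\lambda)}-1\big)\le K\sum_{\lambda:\ d_j(\lambda)\ge1}\frac{\lambda}{b(\lambda)}\le6K|I_j|.$$

Sum over $j$, and apply convexity and (5) for each $\lambda$:

$$6KT\ge mn\big(K^{(L-1)/m-1}-1\big).$$

If $2m\le L-1$, the bracket is at least $\frac56K^{L/m-2}$, and the stated bound follows. If $2m\ge L$, then $K^{L/m-3}\le1$, and Theorem 5.4 already gives $T\ge\frac L{12}\ln\frac1{2\varepsilon}\ge\frac m{12}\log_K\frac1{2\varepsilon}$. ∎

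### B.5. Proof of Theorem 5.6

We use a variant of Lemma B.2. Let a neuron have $F=\phi(z+v)$, and suppose $y(t-1)=z(t-1)$. If this value is negative, both neurons move up. Otherwise the reference moves down, and the neuron moves up only if $\phi(z(t-1)-\eta(t)+v(t))>z(t-1)$. Hence

$$y(t)\ne z(t)\quad\Longrightarrow\quad z(t-1)\ge0\ \text{ and }\ v(t)>\eta(t).\tag{6}$$

**(Decaying schedules)** Let $G=K^{L-2}$ and $0\le b\le1/G$. Take $F_1=0$, $F_2(y)=\phi(y+b)$ and $F_\ell(y)=\phi(Ky)$ for $\ell\ge3$. The ANN output is $Gb$.

Fix $0\le t\le T$, with the convention $\eta(0)=\infty$. By (6), the networks with $b=0$ and $b=\min\{1/G,\eta(t)\}$ have the same trajectories through time $t$. Their final outputs differ by at most $2\sum_{\tau>t}\eta(\tau)$. Hence

$$\min\{1,G\eta(t)\}\le V(t):=2\varepsilon+2\sum_{\tau>t}\eta(\tau).\tag{7}$$

If $t\ge1$ and $V(t)<1$, then $V(t-1)=V(t)+2\eta(t)\le(1+2/G)V(t)$. Since $V(0)\ge1$ and $V(T)=2\varepsilon$, we get $1\le2\varepsilon(1+2/G)^T$. This gives the bound on $T$.

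For $\eta(t)=\eta_0\gamma^t$, apply (7) at the last $t\le T$ with $\eta(t)\ge1/G$. The later steps sum to at most $1/((1-\gamma)G)$, which gives the bound on $\varepsilon$.

**(Few restarts)** Let $\phi=\mathrm{ReLU1}$ and $d=\lfloor(L-1)/m\rfloor-2\ge L/m-3$. The claim is trivial if $d\le0$. Suppose $d\ge1$ and $T\le K^{d/2}/4$.

Modify the construction of B.4 as follows. Layer 1 contains a neuron $p_0$ with $F\equiv1$. The two chains of stage $j$ begin with the neuron $\phi(z+K^{-d}(p_{j-1}-z))$ and with a reference. Each continues with $d$ neurons $\phi(K\cdot\text{predecessor})$. The stage ends with a neuron $p_j$ with $F=\phi(2(y_j-y_j')-1)$. The depth is $1+m(d+2)\le L$, and we pad with neurons $\phi(\text{predecessor})$. In the ANN every $p_j$ equals $1$, and so does the output.

The reference satisfies $|z(t)|=\big||z(t-1)|-\eta(t)\big|$. Any neuron $p$ satisfies the same recursion when $|p(t-1)|>1$, and satisfies it up to an error of $2$ otherwise. Hence $\big||p(t)|-|z(t)|\big|\le2t$.

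We claim that $p_j=z$ until the end of run $j$. By induction and (6), the two chains of stage $j$ coincide before that run. Suppose they first separate at a time $t$ in run $j$. Then (6) gives $z(t-1)\ge0$ and

$$K^d\eta(t)<p_{j-1}(t)-z(t)\le2T+2\eta(t).$$

Since $K^d\ge4$, we get $\eta(t)<4TK^{-d}$. The steps from $t$ to the end of the run thus sum to at most $4T^2K^{-d}\le1/4$. So $|y_j-y'_j|\le1/2$, the target of $p_j$ stays zero, and the claim holds.

By (6), the padding neurons also equal $z$ through time $T$. The output and the last reference then agree, although their activations are $1$ and $0$. This contradicts $\varepsilon<1/2$. ∎
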